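# Short proofs for adaptive estimation in regression with one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jirak, Meister and Reiß determined the pointwise adaptive rate in regression with one-sided errors of unknown sharpness. We give a short, self-contained proof that this rate is attained and cannot be improved. No tail parameter is estimated: each critical value in Lepski's method comes from two order statistics of residuals, and a Chernoff bound suffices to analyse it.

*AMS 2000 subject classifications:* 62G08, 62G32.

*Keywords and phrases:* boundary regression, constrained risk inequality, Lepski's method, order statistics, pointwise adaptation.

Section 1 describes the model and earlier work. Section 2 treats the lower bounds. The main theorem, the adaptive upper bound, is stated in Section 3 together with three lemmas, and its proof is completed in Section 4.

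## 1. Introduction

The observations are
$$Y_j=f(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n,$$
with independent errors $\varepsilon_j\le0$. Let $\langle\beta\rangle$ be the largest integer strictly below $\beta$. The class $H_U(\beta,L)$ consists of all $f$ with
$$|f^{(\langle\beta\rangle)}(s)-f^{(\langle\beta\rangle)}(t)|\le L|s-t|^{\beta-\langle\beta\rangle},\qquad s,t\in U.$$
The tail quantile function of a distribution function $F$ is $\mathcal U(y)=F^{\leftarrow}(1-1/y)$, $y>1$. For $\mathfrak a,\beta>0$ and $\mathfrak b\in\mathbb R$ put
$$\bar h=\Big(\frac{(\log n)^{1+\mathfrak{ab}}}{n}\Big)^{\frac1{1+\mathfrak a\beta}},\qquad r_n=\bar h^{\beta}=(n/\log n)^{\frac{-\beta}{1+\mathfrak a\beta}}(\log n)^{\frac{\mathfrak{ab}\beta}{1+\mathfrak a\beta}}. \tag{1.1}$$

For errors with $\mathcal U(y)\sim-\mathfrak c\,y^{-1/\mathfrak a}(\log y)^{\mathfrak b}$, Jirak, Meister and Reiß [8, 9] identify $r_n$ as the pointwise adaptive rate. Their supplement [9] states four theorems: the upper bound, Theorem 9.1, and the lower bounds, Theorems 8.1–8.3. These are Theorem 3.1 and Theorems 2.1–2.3 below.

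The upper bound is by far the hardest of the four. It rests on Lepski's method [10], whose critical values depend on the unknown tail. In [8] they are built from a negative Hill estimator of $\mathfrak a$, a second estimator for $\mathfrak b$ and $\mathfrak c$, and two further Lepski selections. The analysis fills Section 10 of [9] and uses Rényi's representation, small-ball bounds for spacings and second-order bias expansions. Reiß and Selk [11] apply Lepski's method to linear functionals in this model. Selk, Tillier and Marigliano [12] sketch a multivariate adaptive procedure, again with Hill-type critical values.

We keep the base estimators and the selection rule of [8] and change only the critical values. In a window of $N$ observations, the quantity needed is $|\mathcal U(N/m)|$ with $m\asymp\log n$. The $m$th smallest residual $S(m)$ does not estimate it reliably, because the error of the fit has the same order. At ranks $m^2$ and $m^3$, however, that error is negligible, and the quantile is larger by the factors $m^{1/\mathfrak a}$ and $m^{2/\mathfrak a}$. These unknown factors cancel in
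$$S(m^2)^2/S(m^3).$$
This ratio replaces all of the tail estimation. It is an extrapolation of Weissman's type [13], with a two-point index estimate in the spirit of de Haan and Resnick [3]. Residuals have been used to study the error law by Hall and Van Keilegom [7] and by Drees, Neumeyer and Selk [5].

The deterministic error bound for the base estimators is due to [8, Theorem 3.1], where it is derived from the fundamental theorem of algebra. Variants appear in [5, 12], and [12] gives a different proof. Here it follows in a few lines from Markov's inequality for polynomials.

For the lower bounds the gain is smaller. The method is that of Brown and Low [2] and Assouad [1], as in [9]; compare also Duchi and Ruan [6]. One inequality serves both bounds for $\mathfrak a\le2$. For $\mathfrak a>2$ we keep the idea of [9] of perturbing the error law, but obtain the alternative by conditioning, so that no divergence has to be computed.

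No result of [8, 9] is used. Proposition 10.1 of [9] on the Hill-type estimator is made unnecessary rather than reproved. The $L_q$ upper bound of [8] is not treated.

## 2. Proof of the lower bounds

Fix $x_0\in[0,1]$, $\beta_1>\beta>0$ and $C_0,C_1>0$, and let $(\widehat f_n)$ be any sequence of estimators.

First let the errors have a common density $f_\varepsilon$ that is positive on $(-\infty,0)$ and zero elsewhere. Suppose that, for some $\mathfrak a\in(0,2]$, $\mathfrak b\in\mathbb R$ and all small $\vartheta>0$,
$$\int_{-\infty}^0\frac{|f_\varepsilon(y+\vartheta)-f_\varepsilon(y)|^2}{f_\varepsilon(y)}\,dy\le\omega(\vartheta):=c_\varepsilon\vartheta^{\mathfrak a}|\log\vartheta|^{-\mathfrak{ab}}. \tag{2.1}$$

**Theorem 2.1.** *Under (2.1), suppose that for some $\xi>0$*
$$\sup_{f\in H_{[0,1]}(\beta_1,C_0)}\mathbb E_f|\widehat f_n(x_0)-f(x_0)|^2=O\big(n^{-2\beta/(1+\mathfrak a\beta)-\xi}\big). \tag{2.2}$$
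*Then*
$$\liminf_{n\to\infty}\ r_n^{-2}\sup_{f\in H_{[0,1]}(\beta,C_1)}\mathbb E_f|\widehat f_n(x_0)-f(x_0)|^2>0. \tag{2.3}$$

**Theorem 2.2.** *Under (2.1), for every $q\ge1$,*
$$\liminf_{n\to\infty}\ n^{\frac{\beta}{1+\mathfrak a\beta}}(\log n)^{\frac{-\mathfrak{ab}\beta}{1+\mathfrak a\beta}}\sup_{f\in H_{[0,1]}(\beta,C_1)}\mathbb E_f\|\widehat f_n-f\|_q>0.$$

Next let $\mathfrak a>2$ and $\mathfrak b=0$. Write $\mathcal D_n(\mathfrak a,\mathfrak h_0)$ for the set of error laws such that

- (i) $|\mathcal U(y)|\le(y/2)^{-1/\mathfrak a}$ for all $y>1$;
- (ii) $\big|y^{1/\mathfrak a}|\mathcal U(y)|-1\big|\log y\le(\log n)^{-2}$ for $\log(n^{\mathfrak h_0})\le y\le n^{\mathfrak h_0}$.

As in the proof in [9], the law of $\varepsilon_j$ may vary with $j$ within this set.

**Theorem 2.3.** *Let $\mathfrak a>2$, $\mathfrak b=0$ and $0<\mathfrak h_0<\mathfrak a\beta/(1+\mathfrak a\beta)$. If both suprema also run over error laws in $\mathcal D_n(\mathfrak a,\mathfrak h_0)$, then (2.2) implies (2.3).*

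This includes the range $\mathfrak h_0<\beta/(1+\mathfrak a\beta)$ stated in [9].

Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. The *bump* with centre $t$, width $h$ and size $\tau$ is $g=\tau h^\beta\varphi((\cdot-t)/h)$. With $\nu=\langle\beta\rangle$, any sum $G$ of such bumps with disjoint supports satisfies
$$|G^{(\nu)}(s)-G^{(\nu)}(s')|\le C\tau h^{\beta-\nu}\min\{1,|s-s'|/h\}\le C\tau|s-s'|^{\beta-\nu}.$$
Hence $-G\in H_{[0,1]}(\beta,C_1)$ once $\tau$ is small, which we assume throughout. We write $g_j=g(x_j)$. If $nh\ge1$, at most $3nh$ of the $g_j$ are nonzero.

**Lemma 2.1.** *Assume (2.1), and let $g$ be a bump of width $h=n^{-1/(1+\mathfrak a\beta)+o(1)}$. For $n\ge n_0(\tau)$, every $f$ and every statistic $T\ge0$,*
$$(\mathbb E_{f-g}T)^2\le\exp\big\{C\tau^{\mathfrak a}nh^{1+\mathfrak a\beta}(\log n)^{-\mathfrak{ab}}\big\}\,\mathbb E_fT^2,$$
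*where $C$ depends neither on $\tau$ nor on the centre of $g$.*

*Proof of Lemma 2.1.* As $g\ge0$, the law $P_{f-g}$ has density $\prod_j\Lambda_j$ with respect to $P_f$, where $\Lambda_j=f_\varepsilon(\varepsilon_j+g_j)/f_\varepsilon(\varepsilon_j)$. The factors are independent with mean one, and $\Lambda_j=1$ if $g_j=0$. Since $\omega$ increases near zero, (2.1) gives $\mathbb E_f\Lambda_j^2\le1+\omega(\tau h^\beta)$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_{f-g}T)^2\le e^{3nh\,\omega(\tau h^\beta)}\,\mathbb E_fT^2.$$
It remains to note that $|\log(\tau h^\beta)|\sim\frac{\beta}{1+\mathfrak a\beta}\log n$. □

*Proof of Theorem 2.1.* Let $g$ be the bump at $x_0$ of width $\bar h$, with $C\tau^{\mathfrak a}\le\xi/2$. Lemma 2.1 and (2.2) at $f=0$ give
$$\big(\mathbb E_{-g}|\widehat f_n(x_0)|\big)^2\le n^{\xi/2}\,\mathbb E_0\widehat f_n(x_0)^2=o(r_n^2). \tag{2.4}$$
Since $g(x_0)=\tau r_n$, it follows that $\mathbb E_{-g}|\widehat f_n(x_0)+g(x_0)|\ge(\tau-o(1))r_n$. Jensen's inequality yields (2.3). □

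*Proof of Theorem 2.2.* It suffices to take $q=1$. Put $M=\lceil(n(\log n)^{-\mathfrak{ab}})^{1/(1+\mathfrak a\beta)}\rceil$, $h=1/(2M)$ and $\delta=\tau h^\beta$. The exponential factor in Lemma 2.1 is then at most a constant $\kappa\ge1$. Let $g^{[i]}$ be the bump at $t_i=(2i-1)h$, and let $f_\theta=-\sum_i\theta_ig^{[i]}$ for $\theta\in\{0,1\}^M$.

Fix $t$ with $|t-t_i|\le h/2$. Let $\theta,\theta'$ differ only in that $\theta_i=0$ and $\theta'_i=1$, so that $f_\theta(t)-f_{\theta'}(t)=\delta$. Consider the event $A=\{|\widehat f_n(t)-f_\theta(t)|\ge\delta/2\}$. Either $P_{f_{\theta'}}(A^c)\ge1/2$, or Lemma 2.1 with $T=\mathbf 1_A$ gives $P_{f_\theta}(A)\ge1/(4\kappa)$. In both cases the two mean absolute errors at $t$ sum to at least $\delta/(8\kappa)$.

Such points $t$ make up half of $[0,1]$. Averaging over $\theta$ and integrating over $t$ gives $\max_\theta\mathbb E_{f_\theta}\|\widehat f_n-f_\theta\|_1\ge\delta/(32\kappa)$, which has the required order. □

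*Proof of Theorem 2.3.* Under $P_0$ let $f=0$, and let the $|Y_j|^{\mathfrak a}$ be independent and uniform on $(0,1)$. The errors have $\mathcal U(y)=-y^{-1/\mathfrak a}$, so their law lies in $\mathcal D_n(\mathfrak a,\mathfrak h_0)$. With $g$ the bump at $x_0$ of width $\bar h$, define
$$P_1=P_0(\,\cdot\mid E),\qquad E=\{Y_j\le-g_j\text{ for all }j\}.$$
Under $P_1$ the $|Y_j|^{\mathfrak a}$ are independent and uniform on $(g_j^{\mathfrak a},1)$. This is the regression model with $f=-g$ and error quantiles
$$|\mathcal U_j(y)|=\big(g_j^{\mathfrak a}+(1-g_j^{\mathfrak a})/y\big)^{1/\mathfrak a}-g_j\in\big[y^{-1/\mathfrak a}-g_j,\ y^{-1/\mathfrak a}\big],$$
where the upper bound uses subadditivity of $s\mapsto s^{1/\mathfrak a}$. Thus (i) holds. So does (ii) for large $n$, because $r_nn^{\mathfrak h_0/\mathfrak a}$ decays polynomially.

Since $1-s\ge e^{-2s}$ on $[0,1/2]$, we have $P_0(E)=\prod_j(1-g_j^{\mathfrak a})\ge n^{-6\tau^{\mathfrak a}}$. For small $\tau$ this gives $P_1\le n^{\xi/2}P_0$. Hence (2.4) holds with $P_1$ in place of $P_{-g}$, and (2.3) follows as before. □

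## 3. The upper bound and auxiliary lemmas

Now $\varepsilon_j$ has tail quantile function $\mathcal U_{x_j}$.

**Assumption 3.1.**

- (i) *The functions $t\mapsto\mathfrak a_t,\mathfrak b_t,\mathfrak c_t$ belong to $H_{[0,1]}(\beta_0,L_0)$ for some $\beta_0,L_0>0$, and $\mathfrak a_t,\mathfrak c_t$ are bounded away from zero.*
- (ii) *$\mathbb E|\varepsilon_j|\le\mu<\infty$ for all $j$ and $n$.*
- (iii) *$\mathcal U_t(y)=-(1+o(1))\,\mathfrak c_ty^{-1/\mathfrak a_t}(\log y)^{\mathfrak b_t}$ as $y\to\infty$, uniformly in $t\in[0,1]$.*

This is Assumption 9.1 of [9], except that no rate is required for the $o(1)$ term.

**The estimator.** Fix $x\in[0,1]$, an integer $\beta^*\ge0$, $\rho>1$ and an initial bandwidth $h_0\le1$. Set
$$d=\beta^*+1,\qquad J=40d^4,\qquad c_*=21d^2,\qquad m=\lceil5dJ\log n\rceil.$$
These constants are chosen for ease of proof, not for use in finite samples. Let $h_k=h_0\rho^k$ for $0\le k\le K=\lfloor\log_\rho(1/h_0)\rfloor$, and put
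$$I_k=[x-h_k,x+h_k]\cap[0,1],\qquad W_k=\{j:x_j\in I_k\},\qquad N_k=\#W_k.$$

As in [8], let $\widehat p_k$ minimise $\sum_{j\in W_k}p(x_j)$ over polynomials $p$ of degree at most $\beta^*$ with $p(x_j)\ge Y_j$ for all $j\in W_k$. This linear program is feasible and bounded below, so it has a solution, and any measurable choice will do. Put $\tilde f_k=\widehat p_k(x)$.

Let $S_k(\ell)$ be the $\ell$th smallest of the residuals $\widehat p_k(x_j)-Y_j$, $j\in W_k$. With $0/0=0$, the critical values are
$$\widehat{\mathfrak z}_k=1\wedge\min_{l\le k}\ 81c_*\frac{S_l(m^2)^2}{S_l(m^3)}. \tag{3.1}$$
The estimator is $\widehat f(x)=\tilde f_{\widehat k}$, with the selection rule of [8]:
$$\widehat k=\inf\big\{k<K:\ |\tilde f_{k+1}-\tilde f_l|>\widehat{\mathfrak z}_l+\widehat{\mathfrak z}_{k+1}\text{ for some }l\le k\big\}\wedge K. \tag{3.2}$$
If $N_0<m^3$, which will happen for only finitely many $n$, put $\widehat f(x)=0$.

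**Theorem 3.1.** *Let Assumption 3.1 hold. Let $\mathcal N(x)$ be a neighbourhood of $x$ in $[0,1]$, let $L>0$ and $\beta\in(0,\beta^*+1]$, and take $h_0=n^{\mathfrak h_0-1}$ with $0<\mathfrak h_0<\mathfrak a_x\beta/(\mathfrak a_x\beta+1)$. Then*
$$\sup_{f\in H_{\mathcal N(x)}(\beta,L)}\mathbb E_f\big(\widehat f(x)-f(x)\big)^2=O\Big((n/\log n)^{\frac{-2\beta}{\mathfrak a_x\beta+1}}(\log n)^{\frac{2\mathfrak a_x\mathfrak b_x\beta}{\mathfrak a_x\beta+1}}\Big).$$
*The same bound holds for $h_0=e^{\sqrt{\log n}}/n$, a choice that requires no prior bound on $\mathfrak a_x\beta$.*

From now on we write $\mathfrak a,\mathfrak b,\mathfrak c$ for $\mathfrak a_x,\mathfrak b_x,\mathfrak c_x$, so the claimed bound is $O(r_n^2)$. We take $n$ large. Neither the constants nor the threshold for $n$ depend on $f$. All we use about $h_0$ is that
$$h_0=o(\bar h),\qquad \log(nh_0)/\log m\to\infty. \tag{3.3}$$

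Put
$$v(y)=\mathfrak c\,y^{-1/\mathfrak a}(\log y)^{\mathfrak b},\qquad u_k=v(N_k/m).$$
Since $v$ eventually decreases to zero, $u_k$ is nonincreasing in $k$ and $u_0\to0$.

For a constant $\tau>0$, let $k^*$ be the largest $k$ with $h_k\le\tau\bar h$. By (1.1), $v(n\bar h/\log n)\asymp r_n$. Hence $u_{k^*}\asymp\tau^{-1/\mathfrak a}r_n$ for $n\ge n_0(\tau)$, with constants free of $\tau$. On the other hand, $Lh_{k^*}^\beta\le L\tau^\beta r_n$. We can therefore fix $\tau$ so small that
$$Lh_k^\beta\le u_k\quad(k\le k^*),\qquad u_{k^*}=O(r_n). \tag{3.4}$$
Also $k^*=O(\log n)$ and $I_{k^*}\subseteq\mathcal N(x)$.

Divide $I_k$ into $J$ cells of equal length. Each contains $N_k/J+O(1)$ design points. Define
$$Z_k=\max_{\text{cells }Q}\ \min_{x_j\in Q}|\varepsilon_j|.$$

**Lemma 3.1.** *For $k\le k^*$ we have $\sup_{I_k}|\widehat p_k-f|\le c_*(2Lh_k^\beta+Z_k)$.*

*Proof of Lemma 3.1.* Write $\|\cdot\|$ for the supremum norm on $I_k$. We use A. A. Markov's inequality [4, Chapter 4]: a polynomial $D$ of degree at most $d$ satisfies $\|D'\|\le2d^2\|D\|/|I_k|$.

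Let $p$ be the Taylor polynomial of $f$ at $x$ of order $\langle\beta\rangle\le\beta^*$, so that $\|f-p\|\le B:=Lh_k^\beta$. Consider
$$D=\widehat p_k-p+B+Z_k.$$
Because $p+B$ is feasible in the linear program, the average of $D(x_j)$ over $W_k$ is at most $2B+Z_k$. Because $\widehat p_k$ is feasible, $D(x_j)\ge Z_k-|\varepsilon_j|$, so every cell contains a point where $D\ge0$. Markov's inequality then gives
$$D\ge-2d^2\|D\|/J=-\|D\|/(20d^2)\quad\text{on }I_k.$$

In particular $\|D\|=\max_{I_k}D$. By Markov's inequality again, $D\ge\|D\|/2$ on a subinterval of length $|I_k|/(4d^2)$. For large $n$ this subinterval contains at least $N_k/(5d^2)$ design points. Averaging over $W_k$ yields
$$2B+Z_k\ge\frac{\|D\|}{10d^2}-\frac{\|D\|}{20d^2}=\frac{\|D\|}{20d^2}.$$
Finally, $\|\widehat p_k-f\|\le\|D\|+2B+Z_k\le c_*(2B+Z_k)$. □

**Lemma 3.2.** *For each fixed $t>0$, uniformly in $j\in W_{k^*}$ and $y\in[\sqrt{nh_0},n]$,*
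$$P\big(|\varepsilon_j|\le t\,v(y)\big)=(t^{\mathfrak a}+o(1))/y.$$

*Proof of Lemma 3.2.* The tail parameters at $x_j$ and at $x$ differ by $O(\bar h^{\beta_0\wedge1})=o(1/\log n)$. Thus $|\mathcal U_{x_j}(y/s)|=(s^{1/\mathfrak a}+o(1))v(y)$ uniformly, for each fixed $s>0$. If $0<s_1<t^{\mathfrak a}<s_2$, then eventually
$$|\mathcal U_{x_j}(y/s_1)|<t\,v(y)<|\mathcal U_{x_j}(y/s_2)|.$$
By the definition of a quantile, the probability then lies in $[s_1/y,s_2/y]$. □

Let $e_k(\ell)$ be the $\ell$th smallest of the $|\varepsilon_j|$, $j\in W_k$. Let $\Omega_n$ be the event that, for all $k\le k^*$ and $\ell\in\{m^2,m^3\}$,
$$Z_k\le u_k,\qquad\tfrac12v(N_k/\ell)\le e_k(\ell)\le2v(N_k/\ell). \tag{3.5}$$
This event depends on the errors only.

**Lemma 3.3.** *We have $P(\Omega_n^c)=O(r_n^4)$.*

*Proof of Lemma 3.3.* By (3.3), Lemma 3.2 applies to $y=N_k/m^i$ for $i=1,2,3$. Independence gives
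$$P(Z_k>u_k)\le J\exp\{-(1+o(1))m/J\}=n^{-5d+o(1)}.$$

The count $X_t=\#\{j\in W_k:|\varepsilon_j|\le t\,v(N_k/\ell)\}$ has mean $(t^{\mathfrak a}+o(1))\ell$. If the bounds on $e_k(\ell)$ fail, then $X_{1/2}\ge\ell$ or $X_2<\ell$. In either case a count deviates from its mean by at least a fixed fraction $\eta=\eta(\mathfrak a)\in(0,1)$. Chernoff's bound for a sum $X$ of independent indicators states that
$$P(|X-\mathbb EX|\ge\eta\,\mathbb EX)\le2e^{-\eta^2\mathbb EX/3}.$$
So the failure has probability $O(e^{-c(\log n)^2})$ for some $c>0$.

A union bound over the $O(\log n)$ indices $k$ gives $P(\Omega_n^c)=O(n^{-4d})$. This is $O(r_n^4)$ because $\beta/(1+\mathfrak a\beta)<d$. □

## 4. Proofs for the residual-based estimator

**Proposition 4.1.** *There is a constant $C$ such that, on $\Omega_n$,*
$$|\tilde f_k-f(x)|\le\widehat{\mathfrak z}_k\quad(k\le k^*),\qquad\widehat{\mathfrak z}_{k^*}\le Cr_n. \tag{4.1}$$

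*Proof of Proposition 4.1.* Let $k\le k^*$. Lemma 3.1, (3.4) and (3.5) give
$$\sup_{I_k}|\widehat p_k-f|\le3c_*u_k. \tag{4.2}$$
So each residual differs from $|\varepsilon_j|$ by at most $3c_*u_k$. The same then holds for the order statistics: $|S_k(\ell)-e_k(\ell)|\le3c_*u_k$.

By (3.3), $v(N_k/m^{1+i})=(1+o(1))m^{i/\mathfrak a}u_k$ for $i=1,2$, uniformly in $k$. As $m^{1/\mathfrak a}\to\infty$, the error $3c_*u_k$ is negligible on these scales, and (3.5) yields
$$\tfrac13m^{i/\mathfrak a}u_k\le S_k(m^{1+i})\le3m^{i/\mathfrak a}u_k,\qquad i=1,2.$$
The powers of $m$ cancel in the ratio, leaving
$$u_k/27\le S_k(m^2)^2/S_k(m^3)\le27u_k.$$
Since $u_k$ is nonincreasing and $u_0\to0$, definition (3.1) gives $3c_*u_k\le\widehat{\mathfrak z}_k\le3^7c_*u_k$. Together with (4.2) and (3.4), this proves (4.1). □

*Proof of Theorem 3.1.* The critical values are nonincreasing, so (3.2) always ensures
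$$|\widehat f(x)-\tilde f_l|\le2\widehat{\mathfrak z}_l\qquad(l\le\widehat k). \tag{4.3}$$

On $\Omega_n$, (4.1) shows that no $k<k^*$ triggers the rule (3.2). Thus $\widehat k\ge k^*$, and (4.3) with $l=k^*$ gives
$$|\widehat f(x)-f(x)|\le3\widehat{\mathfrak z}_{k^*}\le3Cr_n.$$

On the whole sample space, (4.3) with $l=0$ and Lemma 3.1 give
$$|\widehat f(x)-f(x)|\le R:=2+c_*(2L+Z_0).$$
Each cell contains at least five design points, so $P(Z_0>t)\le J(\mu/t)^5$ by Assumption 3.1(ii) and independence. Hence $\mathbb ER^4=O(1)$. By the Cauchy–Schwarz inequality and Lemma 3.3,
$$\mathbb E_f\big(\widehat f(x)-f(x)\big)^2\le9C^2r_n^2+\big(\mathbb ER^4\big)^{1/2}P(\Omega_n^c)^{1/2}=O(r_n^2),$$
uniformly in $f$. □

**Remark 4.1.** The proof also covers the plug-in critical values of [8], for any tail estimator that is accurate enough. With the constants taken as above, they estimate
$$4c_*u_k',\qquad u_k'=v\big(\mathfrak anh_k/(4J\log n)\big).$$
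Suppose the estimates lie in $[0,1]$ and are nonincreasing in $k$. Suppose also that, uniformly in $f$, they are within a factor $4/3$ of these targets for all $k\le k^*$ with probability $1-O(r_n^4)$.

Choose $\tau$ so that (3.4) holds for $u_k'$. Each cell has at least $nh_k/J-2$ design points, so Lemma 3.2 gives
$$P(Z_k>u_k'\text{ for some }k\le k^*)\le n^{-4/\mathfrak a+o(1)}=O(r_n^4).$$
By Lemma 3.1, (4.1) then holds with probability $1-O(r_n^4)$, and the last proof applies unchanged.

**Remark 4.2.** The Hill-type statistics of [8, 9] are computed from the raw observations. Their analysis needs a bound on the local oscillation of $f$ (Assumption 10.2(iii) in [9]), which the Hölder condition alone does not supply when $\beta>1$. The values (3.1) are computed from residuals, so neither that bound nor condition (10.1) of [9] is needed.
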